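# Follower Agnostic Learning in Stackelberg Games without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a leader who knows neither the utilities nor the strategy sets of its followers, and who observes only its own cost after the followers have adapted for finitely many steps. Maheshwari, Cheng, Sastry, Ratliff and Mazumdar proved convergence to stationary points when the equilibrium response is unique and Lipschitz and the hyper-objective is smooth. We require only a well-defined, Hölder continuous hyper-objective. In dimension $d$ with initial gap $\Delta$, our algorithm finds a $(\delta,\epsilon)$-Goldstein stationary point with $\tilde O(d^3\Delta/(\delta\epsilon))$ announcements. For $L$-Lipschitz objectives, the best previous bound from function values is $O(dL^2\Delta/(\delta\epsilon^3))$. The exponent of $1/\epsilon$ thus falls from three to one, and $L$ enters only through logarithms. A lower bound of $\tilde\Omega(d\Delta/(\delta\epsilon))$ shows that our rate is optimal, up to logarithms, in every fixed dimension $d\ge2$.

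## 1 INTRODUCTION

In tolling, pricing and many other design problems, a *leader* commits to a decision and several *followers* then play a game among themselves. The leader's problem is

$$\min_{x\in\mathbb R^d,\;y\in Y} f(x,y)\quad\text{s.t.}\quad y\in S(x):=\mathrm{SOL}(Y,G(x,\cdot)).\tag{SG}$$

Here $f$ is the leader's cost, and $S(x)$ is the solution set of the variational inequality describing the followers' equilibria. If all equilibria give the leader the same cost, (SG) amounts to minimizing the *hyper-objective*

$$\tilde f(x):=f(x,y),\qquad y\in S(x).$$

Maheshwari et al. [MCS+23] consider a leader that can only announce strategies and let the followers adapt for $K$ steps. Their main theorem bounds $\min_{i\le T}\mathbb E\|\nabla\tilde f(x_i)\|^2$ by $\tilde O(d/\sqrt T)$ plus a bias term that decreases with $K$. For large $K$, this gives an $\epsilon$-stationary point after $\tilde O(d^2\epsilon^{-4})$ announcements. They assume that $S$ is single-valued and Lipschitz and that $\tilde f$ is smooth, and they leave the relaxation of these assumptions open.

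Smoothness typically fails when a follower's constraint becomes active. The standard remedy is randomized smoothing, which finds a $(\delta,\epsilon)$-Goldstein stationary point at a cost proportional to $\epsilon^{-3}$. An ideal descent method would need only $O(\Delta/(\delta\epsilon))$ steps. This leads to the following question.

> *Can a follower agnostic leader attain the ideal rate $\Delta/(\delta\epsilon)$ when the hyper-objective is neither differentiable nor Lipschitz?*

We show that it can, up to a factor $\tilde O(d^3)$. The leader searches for a descent direction by cutting planes. Each cut comes from the gradient of a smoothed and *clipped* copy of its cost. Clipping makes this gradient cheap to estimate, however steep the cost is. The main step is to prove that some such gradient is large enough to be useful.

| Result | Hyper-objective | Cost |
|---|---|---|
| [MCS+23] | smooth | $\tilde O(d^2\epsilon^{-4})$ announcements |
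| [KS24] | $L$-Lipschitz | $O(dL^2\Delta/(\delta\epsilon^3))$ values |
| [DDL+22] | $L$-Lipschitz | $\tilde O(dL\Delta/(\delta\epsilon^2))$ exact gradients and values |
| **Theorem 1** | Hölder | $\tilde O(d^3\Delta/(\delta\epsilon))$ announcements |
| **Theorem 2** | $O(\Delta/\delta)$-Lipschitz, $d\ge2$ | $\tilde\Omega(d\Delta/(\delta\epsilon))$ announcements |

For Lipschitz objectives, Theorem 1 improves on [KS24] once $L/\epsilon$ exceeds $d$ by a polylogarithmic factor. For smaller $L/\epsilon$, their bound is better. For smooth objectives, our algorithm also retains the classical rate $O(d\epsilon^{-2})$.

### 1.1 Related works

**Learning in Stackelberg games.** The smooth case is well understood. Finite differences need $O(d\epsilon^{-2})$ values [NS17], which is optimal in high dimension [XY26, PTJ26]. Qiu et al. [QKL26] obtain an $O(1/T)$ rate from approximate, smooth responses. Nonsmooth Lipschitz responses are handled by randomized smoothing in [KPW+24, MEKT26, FP26].

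**Nonsmooth optimization.** The stationarity notion and the ideal descent method are due to Goldstein [Gol77], and their complexity theory begins with [ZLJ+20]. The closest work to ours is Davis et al. [DDL+22], from which we take the idea of finding a descent direction by cutting planes. They use exact gradients, and they reach the order $1/(\delta\epsilon)$ only for weakly convex functions.

For exact values in high dimension, Xia and Yuan [XY26] prove an $\Omega(d\Delta/(\delta\epsilon))$ lower bound. They ask whether the gap to the known upper bounds is a limitation of existing algorithms. Our results close this gap, up to logarithms, in fixed dimension when $L\gtrsim\Delta/\delta$. Their stronger $\epsilon^{-3}$ lower bound concerns stochastic oracles.

**Techniques.** For convex functions, cuts were built from values in [LSV18]. We use the shallow centroid cuts of [BV04]. Gaussian gradients of monotonically transformed costs appear in evolution strategies [OAAH17]. Decomposing a variance over scales along Brownian motion is a standard tool; see [Eld15]. Our lower bound hides an unpredictable path, as in [BM20]. The path is built as in [HM98] and analyzed by the resampling argument of [Aar06].

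## 2 PROBLEM FORMULATION

In (SG), the set $Y\subset\mathbb R^{d'}$ is convex and compact, and

$$\mathrm{SOL}(Y,G(x,\cdot))=\{y\in Y:\langle G(x,y),y'-y\rangle\ge0\ \text{ for all }y'\in Y\}.$$

We write $B(x,r)$ for the open Euclidean ball, $s_+=\max\{s,0\}$, and $\mathrm{clip}(s)=\min\{s_+,1\}$. Fix an initial strategy $x_0$ and a radius $\delta>0$.

**Assumption 1.**

1. For every $x$, the set $S(x)$ is nonempty and $f(x,\cdot)$ is constant on it.
2. $\tilde f(x_0)-\inf\tilde f\le\Delta$.
3. There are $L>0$ and $\theta\in(0,1]$ such that $|\tilde f(p)-\tilde f(p')|\le L\|p-p'\|^\theta$ whenever $p,p'\in B(x,\delta)$ and $\tilde f(x)\le\tilde f(x_0)$.

Let $\mathcal G_\delta(x)$ be the supremum of all $\gamma\ge0$ for which some unit vector $v$ satisfies

$$\tilde f(p+sv)\le\tilde f(p)-\gamma s\qquad\text{whenever }s\ge0\text{ and }p,\,p+sv\in B(x,\delta).\tag{1}$$

If there is no such $\gamma$, set $\mathcal G_\delta(x)=0$. We call $x$ *$(\delta,\epsilon)$-stationary* if $\mathcal G_\delta(x)\le\epsilon$.

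This is Goldstein's notion in dual form. For locally Lipschitz $\tilde f$, Lemma 4 gives

$$\mathcal G_\delta(x)=\mathrm{dist}\Big(0,\ \mathrm{conv}\bigcup_{p\in B(x,\delta)}\partial\tilde f(p)\Big),\tag{2}$$

where $\partial$ is the Clarke subdifferential. In particular, $\|\nabla\tilde f(x)\|\le\mathcal G_\delta(x)+\ell\delta$ if $\tilde f$ is $\ell$-smooth, that is, has an $\ell$-Lipschitz gradient.

## 3 MOTIVATING EXAMPLE: TOLLS IN ROUTING GAMES

Take the tolling problem of [MCS+23] on a network with $d$ edges. Route flows $y\in Y$ induce edge flows $w_e(y)\ge0$. We use the customary quartic latencies $\ell_e(w)=\tau_e+\kappa_ew^4$, with $\tau_e\ge0$ and $\kappa_e>0$. Under tolls $x$, the equilibria minimize the potential $\Phi(\cdot,x)$, and the leader pays $f$:

$$\Phi(y,x)=\sum_e\int_0^{w_e(y)}(\ell_e(s)+x_e)\,ds,\qquad f(x,y)=\sum_ew_e(y)\ell_e(w_e(y))+\lambda\|x\|^2,\quad\lambda>0.$$

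With two identical parallel edges, $\tilde f$ already has a kink where one edge empties. With two such pairs in series, equilibrium route flows are not unique.

Assumption 1 nevertheless holds on every network. Let $w,w'$ be equilibrium edge flows for tolls $x,x'$. Add the two variational inequalities and use $|s^4-s'^4|\ge|s-s'|^4$ for $s,s'\ge0$. This gives

$$\sum_e\kappa_e|w_e-w'_e|^5\le\|x-x'\|\,\|w-w'\|.$$

Hence the edge flows are unique and $\frac14$-Hölder in $x$. The sublevel sets of $\tilde f$ are bounded, so Assumption 1 holds with $\theta=\frac14$.

## 4 ALGORITHM AND ANALYSIS

We first describe the algorithm, then prove its convergence rate, and finally give a lower bound.

### 4.1 Algorithmic structure

After the leader *announces* $x$, the followers start from their current strategy $y^{(0)}$ and run

$$y^{(k+1)}=H_k(y^{(k)};x),\qquad k=0,\dots,K-1.\tag{LL}$$

The leader does not know the maps $H_k$. It observes only $\hat f(x):=f(x,y^{(K)})$. Each evaluation of $\hat f$ below is a new announcement, and the followers are never reset.

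**Parameters.** Let $c_0$ be the absolute constant of Lemma 2. We choose three more absolute constants in order: a small $c_1>0$, a large integer $C_1$, and a large integer $b_0$. Fix an accuracy $\epsilon>0$ and a failure probability $\eta\in(0,1)$, and put $N=1+32\Delta/(\delta\epsilon)$. Let $b\ge b_0$ be the least integer with

$$2^b\ge\max\{d,N/\eta\},\qquad L(2^{-b}\delta)^\theta\le\nu:=\frac{c_1\delta\epsilon}{d^{3/2}b^4}.\tag{3}$$

Then

$$b=O\Big(\frac1\theta\log\Big(\frac{d}{\theta\eta}\Big(2+\frac{\Delta+L\delta^\theta}{\delta\epsilon}\Big)\Big)\Big).$$

The notation $\tilde O$ hides powers of $b$ and of other logarithms. Set

$$M=\lceil b\sqrt d\rceil,\qquad J=2bM,\qquad h=\frac1{24J},\qquad\beta=\frac{c_0}{48b},\qquad a=\frac{\sqrt\beta}{20}.$$

**Leader's strategy update.** At the iterate $x_i$, a candidate $x'$ is *accepted*, and becomes $x_{i+1}$, if

$$\hat f(x')\le\hat f(x_i)-\delta\epsilon/16.\tag{UL}$$

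To find a candidate, the leader works with the rescaled observations

$$\hat g(p)=\frac8{\delta\epsilon}\,\hat f\Big(x_i+\frac\delta8p\Big).$$

It maintains a convex body $\mathcal K$ of possible steps, with centroid $u$ and covariance matrix $\Sigma$. If the step $u$ is rejected, the leader examines

$$\hat F(z,t)=\hat g\big(tu+a\Sigma^{1/2}z\big)+t,\qquad(z,t)\in\mathbb R^d\times\mathbb R.\tag{4}$$

Subscripts $z$ and $t$ denote the two components of a vector in $\mathbb R^d\times\mathbb R$.

**Gradient estimator.** Rejection means that $\hat F$ rises between $(0,0)$ and $(0,1)$. To locate the rise, define

$$t_j=\tfrac12(1+1/M)^{j-J},\qquad t_{2J-j}=1-t_j\qquad(0\le j\le J).$$

For $1\le j\le2J$, let $r_j=t_j-t_{j-1}$ and

$$Q_j=\mathcal N(0,r_j^2I_d)\otimes\mathrm{Unif}[t_{j-1},t_j].$$

Let $\mu_j$ be the median of $\hat F$ over $2C_1b+1$ independent samples from $Q_j$. Choose $j<2J$ maximizing $\mu_{j+1}-\mu_j$, and define

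$$\hat\psi(z,t)=\mathrm{clip}\Big(\frac{\hat F(r_jz,\,t_j+r_jt)-\mu_j-h}{h}\Big).\tag{5}$$

A *probe* is a pair $(p,\rho)$ drawn as follows. Choose $k$ uniformly from $\{1,\dots,3b\}$, set $\rho=2^{-k}$, and draw $p\sim\mathcal N(0,(1-\rho^2)I_{d+1})$. With $m=C_1d^2b^4$ independent samples $\xi_l\sim\mathcal N(0,I_{d+1})$, the estimator of the probe is

$$\hat n=\frac1m\sum_{l=1}^m\hat\psi(p+\rho\xi_l)\,\xi_l.\tag{6}$$

The *score* of a vector $n$ is $\max\{\|n_z\|^2,n_t\}$.

**Algorithm 1.** For $i=0,1,\dots$, carry out the following steps. Move on to $i+1$ as soon as a candidate is accepted.

1. Compute the forward-difference gradient $q$ of $\hat f$ at $x_i$ with spacing $\delta/(8\sqrt d)$. If $q\ne0$, try the candidate $x_i-\delta q/(4\|q\|)$.
2. Let $\mathcal K$ be the closure of $B(0,3)$. Perform up to $C_1db$ *passes* of the following form.
   - (a) Compute $u$ and $\Sigma$, and try the candidate $x_i+\delta u/8$.
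   - (b) Compute the medians $\mu_j$ and form $\hat\psi$.
   - (c) Draw $C_1b^2$ independent probes, and keep the estimator $\hat n$ with the largest score.
   - (d) Replace $\mathcal K$ by $\{v\in\mathcal K:\langle\hat n_z,\Sigma^{-1/2}(v-u)\rangle\le\|\hat n_z\|/10\}$.
3. If no candidate was accepted, stop and output $x_i$.

The algorithm also stops and outputs $x_i$ if the selected $\hat n_z$ is zero, or if a sample would require $\hat g$ outside $B(0,7)$.

### 4.2 Convergence to stationary points

**Assumption 2.** There is a function $\alpha(K)\to0$ such that $|f(x,y^{(K)})-\tilde f(x)|\le\alpha(K)$ for every $x$ and every $y^{(0)}\in Y$.

**Remark 1.** Since $Y$ is compact, Assumption 2 follows from the Lipschitz condition on $f(x,\cdot)$ in [MCS+23] and either of their two convergence conditions. Their stability condition on $x\mapsto y^{(K)}$ is not needed.

Assumption 2 also holds in Section 3 for projected gradient descent with a small constant step. The potential gap is then $O(1/K)$ uniformly in $x$. It is at least $\frac15\sum_e\kappa_e|w_e-w_e^*|^5$, where $w^*$ is the equilibrium edge flow. Hence $\alpha(K)=O(K^{-1/5})$.

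**Theorem 1.** *Let Assumptions 1 and 2 hold, and choose $K$ with $\alpha(K)\le\nu$.*

*(a) Algorithm 1 stops after at most*

$$O\Big(d^3b^7\Big(1+\frac\Delta{\delta\epsilon}\Big)\Big)$$

*announcements. With probability at least $1-\eta$, its output $x$ satisfies $\mathcal G_\delta(x)\le\epsilon$.*

*(b) If $\tilde f$ is also $\ell$-smooth and $\delta=\epsilon/\ell$, the algorithm always reaches an iterate with $\|\nabla\tilde f(x_i)\|\le\epsilon$ within $32(d+3)\ell\Delta/\epsilon^2$ announcements.*

For fixed $d$ and $\delta$, part (a) makes the stationarity measure decay as $\tilde O(1/T)$ in the number $T$ of announcements. Randomized smoothing gives $T^{-1/3}$. Part (b) is the classical finite-difference guarantee. We include it so that the same algorithm also improves on [MCS+23] under their own hypotheses.

**Corollary 1.** *Let Assumption 1 hold, and let $f(x,\cdot)$ be $L_y$-Lipschitz. Suppose that $K_0$ steps of (LL) always halve the distance to $S(x)$. Then the guarantee of Theorem 1(a) is attained with $\tilde O(K_0d^3N)$ follower steps in total.*

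*Proof.* Replace each announcement by $\lceil\log_2(2+L_y\,\mathrm{diam}(Y)/\nu)\rceil$ identical announcements of $K_0$ steps each. The last observed cost has error at most $\nu$, which is all that the proof of Theorem 1 uses. ∎

Both convergence conditions of [MCS+23] supply such a $K_0$. Under their polynomial condition, with factor $CK^{-\lambda}$ on squared distances, $K_0=\lceil(4C)^{1/\lambda}\rceil$ works.

**Remark 2.** A function that decreases along a direction remains nonincreasing along it after clipping and smoothing. Every probe therefore gives a linear inequality that all good steps satisfy. Since $\hat\psi\in[0,1]$, the sampling error in this inequality is bounded independently of $L/\epsilon$. The difficulty is that the coefficients of the inequality might all be smaller than this error. Lemma 2 rules that out.

**Proof of Theorem 1.** An accepted step lowers $\tilde f$ by at least $\delta\epsilon/16-2\nu\ge\delta\epsilon/32$. So there are at most $N$ iterates, and all of them lie in the initial sublevel set.

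*(a)* A pass uses $O(Jb+b^2m)=O(d^2b^6)$ announcements. Each iterate therefore uses $O(d^3b^7)$. By Lemma 1 and a union bound, the probability of stopping at a point with $\mathcal G_\delta>\epsilon$ is at most $N2^{-b}\le\eta$.

*(b)* The forward differences satisfy

$$\|q-\nabla\tilde f(x_i)\|\le\frac{\ell\delta}{16}+\frac{16d\nu}\delta\le\frac\epsilon8.$$

If $\|\nabla\tilde f(x_i)\|>\epsilon$, it follows that $\langle\nabla\tilde f(x_i),q/\|q\|\rangle\ge3\epsilon/4$. The candidate of step 1 then lowers $\tilde f$ by at least $3\delta\epsilon/16-\ell\delta^2/32=5\delta\epsilon/32$, so it is accepted. This can happen at most $32\ell\Delta/\epsilon^2$ times, at a cost of $d+3$ announcements each. ∎

We now state the two lemmas behind this proof. Both are proved in Appendix B.

**Lemma 1.** *Under the hypotheses of Theorem 1, suppose that step 2 is entered with $\mathcal G_\delta(x_i)>\epsilon$. Conditionally on the past, it accepts a candidate with probability at least $1-2^{-b}$.*

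Each cut removes a quarter of the volume of $\mathcal K$, so it suffices to show that a cut rarely removes a given good step. This rests on the following inequality, whose constant does not depend on the dimension.

For $\psi:\mathbb R^{d+1}\to[0,1]$ and a standard Gaussian vector $\xi$, put

$$\psi_\rho(p)=\mathbb E\,\psi(p+\rho\xi),\qquad n(p,\rho)=\mathbb E[\psi(p+\rho\xi)\,\xi]=\rho\nabla\psi_\rho(p).$$

By Cauchy–Schwarz, $\|n(p,\rho)\|\le1$.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $b\ge16$, let $\psi:\mathbb R^{d+1}\to[0,1]$ be $4^b$-Lipschitz, and let $X\sim\mathcal N(0,I_{d+1})$. Suppose that*

$$\mathbb P\big(X_t\in[-2,0],\ \psi(X)=0\big)\ge\tfrac1{250},\qquad\mathbb P\big(X_t\in[0,2],\ \psi(X)=1\big)\ge\tfrac1{250}.\tag{7}$$

*Let $n^k=n(p^k,2^{-k})$, where $p^k\sim\mathcal N(0,(1-4^{-k})I_{d+1})$. Then*

$$\sum_{k=1}^{3b}\mathbb E\big[\|n^k_z\|^2+(n^k_t)_+\big]\ge c_0.$$

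### 4.3 Optimality of the rate

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds whenever $d\ge2$ and $\Delta\ge C\delta\epsilon$. Consider the games satisfying Assumptions 1 and 2 with $\theta=1$, $L=C\Delta/\delta$ and $\alpha\equiv0$. A randomized leader that finds a $(\delta,\epsilon)$-stationary point with probability at least $1/2$ in each of them needs a budget of at least*

$$\frac{c\,d}{\log^3(\Delta/(\delta\epsilon))}\cdot\frac\Delta{\delta\epsilon}$$

*announcements.*

For a prescribed Lipschitz constant $L$, apply the theorem with $\min\{\Delta,L\delta/C\}$ in place of $\Delta$. Thus the exponent of $1/\epsilon$ in Theorem 1(a) is optimal for all fixed $L$, $\Delta$, $\delta$ and $d\ge2$.

**Proof of Theorem 2.** Take $x_0=0$ and $R=\lfloor\Delta/(6\delta\epsilon)\rfloor$. Write points as $(t,s)\in\mathbb R\times\mathbb R^{d-1}$. For a 1-Lipschitz path $\pi:\mathbb R\to\mathbb R^{d-1}$ with $\pi(0)=0$, put $r=\|s-\pi(t)\|$ and

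$$g_\pi(t,s)=|t|+\frac{\|s\|}4+9\,\mathrm{clip}\Big(\frac{r-3}9\Big)-2R\,\mathrm{clip}\Big(\frac tR\Big)\mathrm{clip}\Big(\frac{9-r}3\Big).\tag{8}$$

This function is $O(R)$-Lipschitz, vanishes at the origin, and is at least $-R$. Outside the *tube* $\{r<12\}$, it equals $g_\infty(t,s):=|t|+\|s\|/4+9$.

Define a game by

$$Y=[-2R-9,0],\qquad G(x,y)=y-(g_\pi-g_\infty)(x/\delta),\qquad f(x,y)=6\delta\epsilon\,\big(g_\infty(x/\delta)+y\big),$$

with a follower that reaches equilibrium in one step. Then $\tilde f(x)=6\delta\epsilon\,g_\pi(x/\delta)$, and an announcement is equivalent to a query for one value of $g_\pi$.

Count the output as one more query. By Lemma 3, success requires a query in the tube with $t>R-1$. We draw $\pi$ at random, so by averaging we may assume that the leader is deterministic. Let $n$ be its number of queries.

*Every $d\ge2$: we show $n=\Omega(R/\log^2R)$.* Let $k_*=1+\lceil\log_2R\rceil$. To each dyadic interval $I\subset[0,\infty)$ of length $1,2,\dots,2^{k_*-1}$, attach an independent variable $U_I\sim\mathrm{Unif}[-1,1]$. Define $\pi$ by

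$$\pi'(t)=\frac1{k_*}\sum_{I\ni t}U_I\,e_1.$$

Draw $j$ uniformly from $\{0,\dots,\lfloor R/2\rfloor\}$. Obtain $\tilde\pi$ by resampling the variables $U_I$ with $I\subset[j,\infty)$. The two paths agree up to time $j$. Given $j$ and the shared variables, they are independent and identically distributed. By Jensen's inequality, the leader succeeds on both with probability at least $1/4$.

On that event, some query of one run has $t>j$ and lies in the tube of the *other* path. If the two runs receive the same answers, the final query has this property. Otherwise, the first query that receives different answers has it.

Now condition on the variables defining $\pi$, and fix a query $(t,s)$ of the run on $\pi$. If $t-j\ge2$, then $[j,t]$ contains a resampled interval of length at least $\min\{t-j,R\}/4$. Conditioning on all the other variables shows that the query lies in the tube of $\tilde\pi$ with probability at most $48k_*/\min\{t-j,R\}$.

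Averaging over $j$, the query has $t>j$ and lies in that tube with probability $O(\log^2R/R)$. Symmetry and a union bound give $1/4\le2n\cdot O(\log^2R/R)$.

*Large $d$: we show $n=\Omega(dR)$ if $d\ge C'\log R$, for a large absolute constant $C'$.* Let $P=\lfloor(R-1)/100\rfloor$, and let $\omega_1,\dots,\omega_P$ be independent uniform unit vectors in $\mathbb R^{d-1}$. Put $\pi'=\omega_i$ on $[100(i-1),100i)$, and $\pi'=0$ elsewhere.

Split the queries into $P$ phases of $k=\lfloor(d-1)/10\rfloor$ queries each. Consider a modified run in which a query of phase $i$ is answered by $g_\pi$ if $t\le100i$, and by $g_\infty$ otherwise. Each answer in phase $i$ is then determined by $\omega_1,\dots,\omega_{i-1}$ and one linear measurement of $\omega_i$.

Fix a query of phase $i$. Condition on all $\omega_l$ with $l\ne i$, and on the earlier measurements of $\omega_i$. This determines the query. By rotational invariance, $\omega_i$ is uniform on a sphere of dimension at least $d/2$.

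That sphere has radius at least $1/2$, except with probability $e^{-\Omega(d)}$. Indeed, the coordinates of $\omega_i$ along $k$ adaptively chosen orthonormal directions have the same law as along $k$ fixed ones. If the query has $t>100i$, it lies in the tube only when $\omega_i$ belongs to a given ball of radius $0.12$. On such a sphere, this has probability $e^{-\Omega(d)}$.

Since $kPe^{-\Omega(d)}<1/2$, with probability greater than $1/2$ none of these events occurs. The modified and true runs then coincide, and no query with $t>R-1\ge100P$ lies in the tube. Hence $n>kP$.

The first bound proves the theorem for $d<C'\log R$, and the second proves it for all other $d$. ∎

The proof used the following fact, established in Appendix B.

**Lemma 3.** *If $(t_0,s_0)$ is a $(1,\frac16)$-stationary point of $g_\pi$, then $|t_0-R|<1$ and $\|s_0-\pi(t_0)\|\le4.5$.*

## 5 CONCLUSIONS

A follower agnostic leader can find $(\delta,\epsilon)$-stationary points at the rate $\Delta/(\delta\epsilon)$ without differentiability or Lipschitz continuity. Up to logarithms, this rate is optimal in every fixed dimension $d\ge2$.

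Two questions remain open. The correct power of $d$ at this rate lies between one and three. We also do not treat games whose equilibria give the leader different costs. Our results count interactions only: we assume exact centroid and covariance computations, have not optimized the constants, and report no experiments.

## References

[Aar06] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.

[BM20] S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

[BV04] D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.

[DDL+22] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

[Eld15] R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.*, 2015.

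[FP26] M. Fischer, D. Paccagnan. Black-box followers, white-box leaders: partial zeroth-order methods for MPECs. arXiv:2605.16685.

[Gol77] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.

[HM98] O. Häggström, E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.*, 1998.

[KLS95] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.

[KPW+24] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra. First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771.

[KS24] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

[LSV18] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

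[LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[MCS+23] C. Maheshwari, J. Cheng, S. Sastry, L. Ratliff, E. Mazumdar. Follower agnostic learning in Stackelberg games. arXiv:2302.01421.

[MEKT26] S. Masiha, S. Elahi, N. Kiyavash, P. Thiran. Zeroth-order Stackelberg control in combinatorial congestion games. arXiv:2602.23277.

[NS17] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

[OAAH17] Y. Ollivier, L. Arnold, A. Auger, N. Hansen. Information-geometric optimization algorithms: a unifying picture via invariance principles. *JMLR*, 2017.

[PTJ26] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.

[QKL26] P. Qiu, P. Khanduri, J. Liu. Lower-level agnostic bilevel optimization. arXi:2611.10223.

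[XY26] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[ZLJ+20] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

## A Technical Results

**The stationarity measure.**

**Lemma 4.** *Identity (2) holds when $\tilde f$ is locally Lipschitz.*

*Proof.* Let $D$ be the closure of the convex hull in (2). If (1) holds, then $\langle\nabla\tilde f,v\rangle\le-\gamma$ at every point of differentiability in the ball. The same inequality then holds throughout $D$, so $\mathrm{dist}(0,D)\ge\gamma$.

Conversely, suppose that the least-norm element $q^*$ of $D$ is nonzero, and put $v=-q^*/\|q^*\|$. Then $\langle q,v\rangle\le-\|q^*\|$ for all $q\in D$. Lebourg's mean value theorem gives (1) with $\gamma=\|q^*\|$. ∎

**Convex bodies.**

**Lemma 5.** *Let $W$ be uniform on a convex body in $\mathbb R^d$, with mean zero and identity covariance. Then the body lies in $B(0,d+1)$. Moreover, $\mathbb P(\langle e,W\rangle>1/10)\ge1/4$ for every unit vector $e$.*

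*Proof.* Every point of the body has norm at most $\sqrt{d(d+2)}$ [KLS95, Theorem 4.1]. The variable $\langle e,W\rangle$ is log-concave with mean zero and variance one. Hence it is nonnegative with probability at least $\exp(-1)$, and its density is at most one [LV07, Lemmas 5.4 and 5.5]. Finally, $\exp(-1)-1/10>1/4$. ∎

## B Proof of Lemmas in Main Paper

### Proof of Lemma 1

Let $g(p)=\frac8{\delta\epsilon}\tilde f(x_i+\delta p/8)$ and $\nu_0=8c_1d^{-3/2}b^{-4}$. On $B(0,8)$ we have three facts:

- $|\hat g-g|\le\nu_0$.
- By (3), $g$ varies by at most $\nu_0$ over distances at most $2^{-b}$.
- Since $\mathcal G_\delta(x_i)>\epsilon$, some unit vector $v_0$ satisfies $g(p+sv_0)\le g(p)-s$ for $s\ge0$.

**Step 1: a Lipschitz surrogate.** For $p\in B(0,7)$, let $\bar g(p)$ be the average of $g$ over $B(p,2^{-b})$. Then $|\hat g-\bar g|\le2\nu_0$ and $\langle\nabla\bar g,v_0\rangle\le-1$ on $B(0,7)$. With $\omega$ uniform on the unit sphere, the divergence theorem gives

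$$\|\nabla\bar g(p)\|=d\,2^b\,\big\|\mathbb E[(g(p+2^{-b}\omega)-g(p))\,\omega]\big\|\le d\,2^b\nu_0\le2^b.$$

Let $\sigma$ be the support function of the set $\{q:\|q\|\le2^b,\ \langle q,v_0\rangle\le-1\}$. Integration along segments gives $\bar g(p)-\bar g(p')\le\sigma(p-p')$ on $B(0,7)$. Since $\sigma$ is subadditive, the formula

$$\bar g(p):=\inf_{p'\in B(0,7)}\{\bar g(p')+\sigma(p-p')\}$$

extends $\bar g$ to $\mathbb R^d$ and preserves this inequality. The extension is therefore $2^b$-Lipschitz.

Put $V=B(2v_0,2^{-b})\subset B(0,3)$. Every $v\in V$ has $\sigma(v)\le-2+1=-1$. Consequently,

$$\bar g(p+sv)\le\bar g(p)-s\qquad(p\in\mathbb R^d,\ s\ge0,\ v\in V).\tag{9}$$

Fix $v\in V$, and condition on the history up to a pass that starts with $v\in\mathcal K$. We claim that, with probability at least $1-2^{-5b}$, the pass either accepts its candidate or makes a cut that keeps $v$.

Suppose that the candidate is rejected. Define $F$ and $\psi$ by (4) and (5), with $\bar g$ in place of $\hat g$ and with the same $j$ and $\mu_j$. Rejection gives

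$$F(0,1)-F(0,0)\ge\tfrac12-4\nu_0.\tag{10}$$

We have $\|u\|\le3$, $\mathrm{tr}\,\Sigma\le9$ and $r_j\le1/M$. Each sampled argument of $\hat g$ thus has norm at most $3+6\|X\|/M$, where $X$ is a standard Gaussian vector of dimension at most $d+1$. Gaussian concentration gives $\mathbb P(\|X\|>M/2)\le e^{-b^2/32}$.

Since $d\le2^b$, a pass draws only $2^{O(b)}$ samples. For large $b_0$, all of them lie in $B(0,7)$ except with probability $2^{-6b}$. At such samples, $|\hat F-F|\le2\nu_0$.

**Step 2: the medians locate a rise.** The median $\mu_j$ is within $2\nu_0$ of the sample median of $F$. By Hoeffding's inequality, for large $C_1$ and except with probability $2^{-6b}$, every $j$ satisfies

$$Q_j(F\le\mu_j+2\nu_0)\ge\tfrac13,\qquad Q_j(F\ge\mu_j-2\nu_0)\ge\tfrac13.\tag{11}$$

Since $r_1\le t_1\le4^{-b}$,

$$\mathbb E_{Q_1}|F-F(0,0)|\le2^b(3t_1+3r_1)+t_1\le7\cdot2^{-b}.$$

Markov's inequality and (11) give $\mu_1\le F(0,0)+\frac1{50}+2\nu_0$. In the same way, $\mu_{2J}\ge F(0,1)-\frac1{50}-2\nu_0$. By (10), $\mu_{2J}-\mu_1\ge1/4$. The selected index therefore satisfies

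$$\mu_{j+1}-\mu_j\ge\frac1{8J}=3h.$$

As $2\nu_0\le h$, we have $\psi=0$ where $F\le\mu_j+2\nu_0$, and $\psi=1$ where $F\ge\mu_{j+1}-2\nu_0$.

In the coordinates of (5), the measures $Q_j$ and $Q_{j+1}$ become

$$\mathcal N(0,I_d)\otimes\mathrm{Unif}[-1,0]\qquad\text{and}\qquad\mathcal N(0,\lambda^2I_d)\otimes\mathrm{Unif}[0,\lambda],$$

where $\lambda=r_{j+1}/r_j$ satisfies $|\lambda-1|\le1/M$. The relative entropy of the second Gaussian with respect to the first is $\frac d2(\lambda^2-1-2\log\lambda)\le2d/M^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt d/M\le1/6$.

The standard normal density exceeds $0.05$ on $[-2,2]$. By (11), both probabilities in (7) are thus at least

$$0.05\cdot\tfrac12\cdot\big(\tfrac13-\tfrac16\big)>\tfrac1{250}.$$

Finally, $F$ is $6\cdot2^b$-Lipschitz, so $\psi$ has Lipschitz constant at most $6\cdot2^b/(Mh)=288\,b\,2^b\le4^b$. Hence Lemma 2 applies to $\psi$.

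**Step 3: some probe has a large score.** Condition on the medians. By Lemma 2, the score of $n(p,\rho)$ for a random probe has mean at least $c_0/(6b)=8\beta$. This score lies in $[0,1]$, so it is at least $4\beta$ with probability at least $4\beta$. Except with probability $(1-4\beta)^{C_1b^2}\le2^{-6b}$, one of the probes has true score at least $4\beta$.

Fix a probe and a unit vector $e\in\mathbb R^{d+1}$. The variables $\psi(p+\rho\xi_l)\langle\xi_l,e\rangle$ are independent and have mean $\langle n,e\rangle$. They are dominated by $|\langle\xi_l,e\rangle|$, so they are sub-Gaussian with an absolute constant. Since $a\beta=\Theta(b^{-3/2})$, their average is within $a\beta/(2d+2)$ of its mean, except with probability $2e^{-\Omega(C_1b)}$.

Replacing $\psi$ by $\hat\psi$ changes this average by at most

$$\frac{2\nu_0}h\cdot\frac1m\sum_l|\langle\xi_l,e\rangle|\le\frac{4\nu_0}h\le\frac{a\beta}{2d+2}.$$

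The first inequality fails with probability $e^{-\Omega(m)}$. The second holds for small $c_1$, because $\nu_0/h=O(c_1/(db^2))$. No independence of the followers' errors is used here.

Let $w=\Sigma^{-1/2}(v-u)$. Lemma 5 gives $\|w\|\le d+1$. Apply the two estimates to the $d+1$ coordinate vectors and to the direction of $(w,0)$. For large $C_1$, except with probability $2^{-6b}$, every probe satisfies

$$\|\hat n-n\|\le a\beta\le\beta/3,\qquad|\langle\hat n_z-n_z,w\rangle|\le a\beta.\tag{12}$$

Each estimated score is then within $\beta$ of the true score. So the selected probe has true score at least $2\beta$.

**Step 4: the cut keeps $v$.** Moving $(z,t)$ by $s(w/a,1)$ moves the argument of $\bar g$ in (4) by $sv$. By (9), $F$ is nonincreasing along $(w/a,1)$. The same is then true of $\psi$ and $\psi_\rho$, so

$$\langle n_z,w\rangle\le-a\,n_t.$$

There are two cases for the selected probe.

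- If $n_t\ge2\beta$, then (12) gives $\langle\hat n_z,w\rangle\le-a\beta<0$.
- If $\|n_z\|^2\ge2\beta$, then $\|\hat n_z\|\ge\sqrt\beta$. Since $|n_t|\le1$, we get $\langle\hat n_z,w\rangle\le2a\le\|\hat n_z\|/10$.

In both cases $\hat n_z\ne0$ and the cut keeps $v$. The four exceptional events have total probability at most $4\cdot2^{-6b}\le2^{-5b}$. This proves the claim.

**Step 5: comparison of volumes.** Let $\mathcal K_{\rm end}$ be the final body if all $C_1db$ cuts are made, and the empty set otherwise. For each $v\in V$, the claim gives

$$\mathbb P(\text{no acceptance})\le C_1db\,2^{-5b}+\mathbb P(v\in\mathcal K_{\rm end}).$$

By Lemma 5, every cut multiplies the volume by at most $3/4$. Averaging over $v\in V$ yields

$$\mathbb P(\text{no acceptance})\le C_1db\,2^{-5b}+(3/4)^{C_1db}\,(3\cdot2^b)^d\le2^{-b}.\qquad∎$$

### Proof of Lemma 2

Let $A_k$ be the $k$-th summand and $A=\sum_kA_k$. Suppose that $A<c_0:=10^{-15}$. We show that $\psi$ is then close to a nearly nonincreasing function of $t$ alone, which contradicts (7).

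Let $W$ be a standard Brownian motion in $\mathbb R^{d+1}$. Realize $X=W_1$ and $p^k=W_{s_k}$, where $s_k=1-4^{-k}$. The process

$$D_s=\nabla\psi_{\sqrt{1-s}}(W_s)=\mathbb E[\nabla\psi(W_1)\mid W_s]$$

is a martingale bounded by $4^b$, and $n^k=2^{-k}D_{s_k}$.

Gaussian integration by parts gives $\mathbb E\,n^k_t=2^{-k}\,\mathbb E[X_t\psi(X)]\ge-2^{-k}$. Since $|n^k_t|\le1$, we have $(n^k_t)^2\le|n^k_t|=2(n^k_t)_+-n^k_t$. Hence

$$\mathbb E\|n^k\|^2\le2A_k+2^{-k}.$$

Put $\rho=2^{-16}$ and $p=p^{16}$. The function $s\mapsto\mathbb E\|D_s\|^2$ is nondecreasing, and $s_k-s_{k-1}=3\cdot4^{-k}$. Itô's formula and isometry therefore give

$$\mathbb E\big(\psi(X)-\psi_\rho(p)\big)^2=\int_{s_{16}}^1\mathbb E\|D_s\|^2\,ds\le3\sum_{k=17}^{3b}\mathbb E\|n^k\|^2+4^{-3b}16^b\le6A+3\rho+4^{-b}.$$

Let $\phi(t)=\mathbb E\,\psi_\rho(p_z,t)$. The Gaussian Poincaré inequality in $p_z$, and Jensen's inequality, give

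$$\mathbb E\big(\psi_\rho(p)-\phi(p_t)\big)^2\le\frac A{\rho^2},\qquad\mathbb E\,\phi'(p_t)_+\le\frac A\rho.\tag{13}$$

By Chebyshev's inequality,

$$\mathbb P\big(|\psi(X)-\phi(p_t)|>\tfrac13\big)\le18\big(6A+3\rho+4^{-b}+A/\rho^2\big).$$

The variables $X_t$ and $p_t$ have opposite signs with probability $\arcsin(\rho)/\pi\le\rho/2$. They differ by more than one with probability at most $\rho^2$. These three probabilities sum to less than $1/250$.

By (7), there are therefore $t_-\in[-3,0]$ and $t_+\in[0,3]$ with $\phi(t_-)\le1/3$ and $\phi(t_+)\ge2/3$. It follows that

$$\int_{-3}^3\phi'(t)_+\,dt\ge\frac13.$$

The density of $p_t$ is at least $1/250$ on $[-3,3]$. So (13) yields $A\ge\rho/750>c_0$, a contradiction. ∎

### Proof of Lemma 3

Write $g_\pi=\Gamma(t,r)+\|s\|/4$. As a function of $r$, $\Gamma$ is nondecreasing, is constant on $[0,3]$, and has slope at least one on $[3,12]$. Up to an additive function of $r$, it equals $|t-R|$ for $r\le6$ and $|t|$ for $r\ge9$.

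Write $s_0-\pi(t_0)=r_0e$ with $r_0\ge0$ and $\|e\|=1$. On the unit ball around $(t_0,s_0)$, the vector $s-\pi(t)$ stays within $\sqrt2$ of $r_0e$. Wherever $r\ge3$, its angle with $e$ thus has cosine at least $\sqrt7/3>3/4$.

Move in the direction $(\tau,-2e)$, where $|\tau|\le1$. Wherever $r\ge3$, the quantity $r$ changes at rate at most $|\tau|-3/2$. The term $\|s\|/4$ changes at rate at most $1/2$. We choose $\tau$ as follows.

| Case | $\tau$ | Upper bound on the rate of change of $g_\pi$ |
|---|---|---|
| $r_0\le4.5$ and $\lvert t_0-R\rvert\ge1$ | $\mathrm{sign}(R-t_0)$ | $-1+\frac12$ |
| $4.5<r_0<10.5$ | $0$ | $-\frac32+\frac12$ |
| $r_0\ge10.5$ and $\lvert t_0\rvert\ge1$ | $-\mathrm{sign}(t_0)$ | $-1+\frac12$ |
| $r_0\ge10.5$ and $\lvert t_0\rvert<1$ | $0$ | $-\frac38$ |

In the last case $\|s-r_0e\|\le2$ on the ball, so $\|s\|/4$ itself decreases at rate at least $3/8$.

The direction has norm at most $\sqrt5$. In all four cases, (1) therefore holds for $g_\pi$ on the unit ball with $\gamma=3/(8\sqrt5)>1/6$. The only points not covered are those with $r_0\le4.5$ and $|t_0-R|<1$. ∎
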